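# Orthogonal Inductive Matrix Completion and Low-Rank Recovery in Any Basis from a Leverage Bound Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal inductive matrix completion (OMIC) writes a matrix as a sum of low-rank components in prescribed orthogonal subspaces. We show that the costs of recovering the components add up, however many there are. If the subspaces and components are incoherent and have $D$ degrees of freedom in total, a polynomial-time algorithm recovers all of them, to any accuracy, from $D$ uniformly random entries up to logarithmic factors. The sum of nuclear norms used by OMIC cannot do this. On a perfectly incoherent $n\times n$ example with $D\approx n^{3/2}$, it fails with $n^2/8$ entries for every choice of weights.

The positive result is a case of a general theorem. Suppose a fixed matrix is measured by independent draws from a known finite set of linear functionals whose second moment is at least the identity. Let $\Lambda$ bound their leverage on the tangent space at that matrix. Then $\Lambda$ measurements suffice up to logarithmic factors, with no other coherence assumption and no dependence on the condition number. Adversarial noise is amplified by an absolute constant. This removes the joint incoherence assumption from low-rank recovery in an arbitrary orthonormal basis, and the assumptions on signs and off-support coherence from oracle-type compressed sensing bounds.

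## I. Introduction and related work

A recommender system sees a few entries of a user–item matrix and must predict the rest. This is possible when the matrix has low rank [2], and it becomes easier when features of the users and items are known [3].

Ledent, Alves and Kloft [1] gave a general way to encode such knowledge. Split an orthonormal basis of $\mathbb R^m$ into *auxiliary matrices* $X^{(1)},\dots,X^{(K)}$ of widths $d_k$. Likewise split one of $\mathbb R^n$ into $Y^{(1)},\dots,Y^{(L)}$ of widths $d'_l$. Every matrix then has exactly one expansion
$$R=\sum_{k=1}^K\sum_{l=1}^L X^{(k)}M^{(k,l)}(Y^{(l)})^\top. \tag{1}$$
Their method, OMIC, fits (1) with the penalty $\sum_{k,l}\lambda_{k,l}\|M^{(k,l)}\|_*$. Each component is read as a separate effect, such as a user bias or an affinity between communities.

For models with at most nine components, the generalization bounds of [1] suggest that learning the sum is no harder than learning its terms separately. Interpreting the components, however, requires recovering them. If $M^{(k,l)}$ has rank $r_{k,l}$, the number of degrees of freedom is
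$$D=\sum_{k,l}r_{k,l}(d_k+d'_l-r_{k,l}). \tag{2}$$
Can all components be recovered from about $D$ entries, whatever $K$ and $L$ are?

Both ends of this question are classical. The case $K=L=1$ is matrix completion, and the case $K=m$, $L=n$ is compressed sensing. At both ends the OMIC penalty succeeds under incoherence. We show that it fails in between, and that the answer is nevertheless yes. The proof uses so little about (1) that it applies to much more general linear measurements.

Our contributions are as follows.

1. We give a polynomial-time algorithm that recovers a fixed matrix from a number of i.i.d. measurements nearly linear in their largest tangent-space leverage. The measurements need only come from a known finite set and satisfy a lower bound on their second moment (Theorem III.1).
2. We deduce that nearly $D$ uniformly random entries suffice for every incoherent OMIC model. We also obtain recovery in any orthonormal basis, and sparse recovery, under a leverage bound alone (Corollaries III.2 and III.3).
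3. For arbitrary sampling distributions and Lipschitz losses, we prove a generalization bound that is also additive over incoherent components (Corollary III.4).
4. We show that nuclear-norm regularization can need polynomially more measurements, both for OMIC and in a general basis (Section IV).

### A. Related work

*Matrix completion.* For a single component, Chen [4] removed the joint incoherence assumption of [2], and [5] treated sampling by leverage scores. Recent work attains the optimal order $\mu nr\log n$ [6], [7], which has fewer logarithms than our bound in that special case. Nuclear-norm minimization can amplify adversarial noise by a dimension-dependent factor [8].

*Side information.* For noisy inductive completion, Yang and Ma [9] obtain error proportional to the noise. Their sample size is quadratic in the rank and the condition number, and they assume a sufficient signal-to-noise ratio. Agarwal, Choi and Yuan [10] prove error rates for a four-component model. We know of no recovery theorem for (1) that is uniform in $K$ and $L$.

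*General measurements.* The closest result is Gross's theorem for arbitrary bases [11]. It requires either small operator norms of all basis elements, or a leverage bound together with joint incoherence. For sparse vectors, the bounds of [12], [13] involve coherence outside the support. Adcock, Boyer and Brugiapaglia [14] reach the sample size of least squares on the true support, assuming random signs and a further coherence condition. General theories of nonlinear least squares [15], [16] multiply a leverage-type quantity by an entropy of the model.

*Techniques.* Our constraints are relatives of the local max norm [17], the adjusted trace norm of [18] and the tensor norms of [19]. Reweighting by the previous iterate comes from iteratively reweighted least squares [20]. Geometric reduction of an error radius appears, for example, in [21]. Optimistic rates [22] were applied to the max norm in [23], and Lemma A.1 uses the classical dyadic splitting of a triangle [24]. The new ingredients are the constraint set (7) and the inequality that controls it for arbitrary measurements.

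## II. Description of the model and optimization procedure

Throughout, $C$ denotes an absolute constant that may change from line to line.

### A. Measurements and leverage

The unknown is a fixed matrix $M$ in a known subspace $\mathcal V\subseteq\mathbb R^{p\times q}$. The measurements $a_1,\dots,a_N$ are i.i.d. copies of a random element $a$ of a known finite set $\mathcal A\subset\mathbb R^{p\times q}$. The distribution of $a$ need not be known, but we assume
$$\mathbb E\langle a,H\rangle^2\ge\|H\|_{\rm Fr}^2\qquad\text{for all }H\in\mathcal V. \tag{3}$$

We observe
$$y_t=\langle a_t,M\rangle+\xi_t+z_t.$$
Given the measurements, the $\xi_t$ are independent and $\sigma$-sub-Gaussian: $\mathbb Ee^{u\xi_t}\le e^{u^2\sigma^2/2}$ for all real $u$. The errors $z_t$ are arbitrary and may depend on everything else. We write $\zeta^2=\frac1N\sum_tz_t^2$.

Let $\Pi$ and $\Pi'$ project onto the column and row spaces of $M$. The orthogonal projection onto the tangent space $T$ at $M$ is
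$$P_T(H)=H-(I-\Pi)H(I-\Pi').$$
The *leverage* of a measurement is $\ell(a)=\|P_T(a)\|_{\rm Fr}^2$. The algorithm receives numbers $1\le D\le\Lambda$ and $B>0$ with
$$\max_{a\in\mathcal A}\ell(a)\le\Lambda,\qquad \mathbb E\,\ell(a)\le D,\qquad\|M\|_{\rm Fr}\le B. \tag{4}$$
For least squares on a *known* linear space, the standard sufficient sample size is the largest leverage times a logarithm [25]. We aim to match this without knowing $T$.

### B. First example: OMIC

Let $\Phi(R)$ be the block-diagonal matrix whose blocks are the $M^{(k,l)}$ of (1). The map $\Phi$ is an isometry onto a space $\mathcal V$ of block-diagonal matrices, and $p+q=Lm+Kn\le2mn$. Set
$$M=\Phi(R)/\sqrt{mn},\qquad a_{ij}=\sqrt{mn}\,\Phi(e_ie_j^\top).$$
Then $\langle a_{ij},M\rangle=R_{ij}$, and uniform sampling gives equality in (3). The projection $P_T$ acts on each block separately, so the mean leverage is exactly (2).

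Let $U^{(k,l)}$ and $V^{(k,l)}$ contain the left and right singular vectors of the $(k,l)$ term in (1). We call the model *$\mu$-incoherent* if, for all indices,
$$\|e_i^\top X^{(k)}\|^2\le\frac{\mu d_k}m,\quad \|e_j^\top Y^{(l)}\|^2\le\frac{\mu d'_l}n,\quad \|e_i^\top U^{(k,l)}\|^2\le\frac{\mu r_{k,l}}m,\quad \|e_j^\top V^{(k,l)}\|^2\le\frac{\mu r_{k,l}}n.$$
None of these conditions relates different components. Since $\ell(a)\le\|\Pi a\|_{\rm Fr}^2+\|a\Pi'\|_{\rm Fr}^2$, they imply
$$\ell(a_{ij})\le\mu^2\sum_{k,l}r_{k,l}(d_k+d'_l)\le2\mu^2D. \tag{5}$$

### C. Second example: an arbitrary basis

Let $\mathcal V=\mathbb R^{n\times n}$ and $a=nw$, where $w$ is drawn uniformly from any orthonormal basis of $\mathcal V$. Then (3) holds, and $\ell(a)=n^2\|P_T(w)\|_{\rm Fr}^2$.

### D. Third example: sparse vectors

Let $\mathcal V$ consist of the diagonal matrices, and let $M=\operatorname{diag}(x)$. Given an orthonormal basis $\phi_1,\dots,\phi_n$ of $\mathbb R^n$, take $a=\operatorname{diag}(\phi_i)/\sqrt{\pi_i}$ with probability $\pi_i>0$. Then (3) holds, and the largest leverage is
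$$\Lambda(x)=\max_i\frac1{\pi_i}\sum_{j:\,x_j\ne0}\phi_i(j)^2. \tag{6}$$

### E. Optimization algorithm

Matrices of small leverage do not form a convex set. We replace that set by a convex one that is accurate near the current estimate.

Call a symmetric matrix $0\preceq P\preceq2I$ *left admissible* if
$$\langle P,aa^\top\rangle\le2\Lambda\ \text{ for all }a\in\mathcal A,\qquad\frac1N\sum_t\langle P,a_ta_t^\top\rangle\le3D.$$
Define *right admissible* in the same way, with $a^\top a$ in place of $aa^\top$.

Given a centre $Z$ and a radius $\rho$, let $\mathcal C(Z,\rho)$ consist of all $M'\in\mathcal V$ such that $\|M'-Z\|_{\rm Fr}\le\rho$ and
$$\begin{pmatrix}P&M'\\M'^\top&2Z^\top Z+W\end{pmatrix}\succeq0,\qquad
\begin{pmatrix}2ZZ^\top+W'&M'\\M'^\top&P'\end{pmatrix}\succeq0 \tag{7}$$
for some left admissible $P$, right admissible $P'$, and $W,W'\succeq0$ of trace at most $\rho^2$.

If the lower right corner of the first matrix were $M'^\top M'$, the constraint would say that $P$ dominates the projection onto the column space of $M'$. Freezing that corner near $Z$ makes the constraint convex, and $W$ absorbs the resulting error.

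> **Algorithm 1.**
> **Input:** $\mathcal V$, $\mathcal A$, the observations, and $\Lambda,D,B$.
>
> Set $Z_0=0$. For $s=0,1,2,\dots$:
>
> 1. Set $\rho_s=2^{1-s}B$.
> 2. If $\mathcal C(Z_s,\rho_s)$ is empty, set $Z_{s+1}=Z_s$.
> 3. Otherwise, let $Z_{s+1}\in\mathcal C(Z_s,\rho_s)$ minimize $\frac1N\sum_t(y_t-\langle a_t,M'\rangle)^2$ over this set, up to an additive error $\rho_s^2/256$.

Every round uses the same observations. Neither the individual ranks nor the noise level is an input.

**Complexity analysis:** Each round is a semidefinite program of polynomial size, and $s$ rounds take time polynomial in $s$ and the input size (Appendix B).

## III. Recovery and generalization bounds

### A. Recovery bounds

All proofs are in the appendices.

**Theorem III.1.** *In the setting of Section II-A, assume (3) and (4). Let $0<\delta<1$, and suppose*
$$N\ge C\Lambda\big(\log^3(2N)\log^3(p+q)+\log(1/\delta)\big). \tag{8}$$
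*Then with probability at least $1-\delta$, for all errors $z_t$ and all $s\ge0$,*
$$\|Z_s-M\|_{\rm Fr}\le2^{-s}B+C\zeta+C\sigma\sqrt{\frac{D\log^2(p+q)\log((p+q)/\delta)}N}. \tag{9}$$
*In particular, without noise the iterates converge linearly to $M$.*

**Remark:** When $\sigma=0$, the leverage need not be known. One can set $D=\Lambda$ to the largest value that (8) allows. The bound $B$ affects only the number of rounds.

**Corollary III.2 (OMIC).** *Let $K$ and $L$ be arbitrary, let $R\ne0$ satisfy $\|R\|_{\rm Fr}\le B\sqrt{mn}$, and let $\widehat R_s=\sqrt{mn}\,\Phi^{-1}(Z_s)$.*

*(i) Suppose that the model is $\mu$-incoherent and the entries are sampled uniformly. Take $D$ from (2) and $\Lambda=2\mu^2D$. If (8) holds, then with probability at least $1-\delta$,*
$$\frac{\|\widehat R_s-R\|_{\rm Fr}}{\sqrt{mn}}\le2^{-s}B+C\zeta+C\sigma\sqrt{\frac{D\log^3(2mn/\delta)}N}.$$

*(ii) Suppose that the observations are noiseless and that each draw picks $(i,j)$ with probability at least a known $\pi_{ij}>0$. Run the algorithm on the measurements $a_{ij}/\sqrt{mn\pi_{ij}}$, with both leverage parameters set to some $\Lambda\ge\max_{i,j}\ell(a_{ij})/(mn\pi_{ij})$. If (8) holds, then $\widehat R_s\to R$ with probability at least $1-\delta$.*

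By orthogonality, $\|\widehat R_s-R\|_{\rm Fr}^2$ is the sum of the squared errors of the components. Thus the whole decomposition is recovered.

Part (ii) needs no incoherence. If $\pi_{ij}\ge\ell(a_{ij})/(2mnD)$ with $D$ as in (2), it applies with $\Lambda=2D$.

Approximately low-rank matrices are also covered. If the observed matrix is $R+E$, the sampled entries of $E$ play the role of the $z_t$, and $\mathbb E\zeta^2=\|E\|_{\rm Fr}^2/(mn)$ under uniform sampling.

**Corollary III.3 (any basis, and sparse vectors).** *Suppose that the observations are noiseless, that $D=\Lambda$, and that (8) holds. Each of the following holds with probability at least $1-\delta$.*

*(i) In Section II-C, a fixed matrix of rank $r$ is recovered with $\Lambda=2\nu rn$, provided $\|P_T(w)\|_{\rm Fr}^2\le2\nu r/n$ for every basis element $w$.*

*(ii) In Section II-D, all vectors with $\Lambda(x)\le\Lambda$ and $\|x\|\le B$ are recovered from the same sample.*

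Part (i) drops the condition $\langle w,UV^\top\rangle^2\le\nu r/n^2$ of [11], where $U,V$ are the singular vectors of $M$. Part (ii) holds for all signs and ignores the basis outside the support of $x$.

**Remark (optimality):** With fewer measurements than (2), the measurement map has fibres of positive dimension through almost every matrix of the given ranks. The sample size in Corollary III.2(i) is therefore optimal up to logarithms for bounded $\mu$.

Linear dependence on $\Lambda$ is also necessary in the worst case. Let $R$ be a single component with $d_k=d'_l=1$ that is constant on a rectangle of $mn/\Lambda$ entries and zero elsewhere. Its largest leverage is $\Lambda$, and $\Lambda/2$ uniform draws miss the rectangle with probability at least $1/2$. We do not claim that $\Lambda$ measurements are necessary for every individual matrix.

### B. Distribution-free bounds

Without (3), recovery may be impossible. The first constraint set of the algorithm still gives a prediction guarantee.

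**Corollary III.4.** *In the OMIC setting, let $N$ labelled entries be drawn i.i.d. from an arbitrary distribution, and let the loss be 1-Lipschitz in the prediction. Let $\widehat R$ correspond to an empirical risk minimizer over $\mathcal C(0,2B)$, formed with both leverage parameters equal to $\Lambda$. For every $R$ of finite risk with largest leverage at most $\Lambda$ and $\|R\|_{\rm Fr}\le B\sqrt{mn}$,*
$$\mathbb E\operatorname{risk}(\widehat R)\le\operatorname{risk}(R)+CB\sqrt{\frac{\Lambda\log^3(2mn)}N}.$$

By (5), the sample size for incoherent models is again additive over the components, with no factor depending on their number.

## IV. Limits of nuclear-norm regularization

The original OMIC penalty does not satisfy Corollary III.2.

**Theorem IV.1.** *Let $n\ge16$ be a power of four. There is a 1-incoherent OMIC model for an $n\times n$ matrix $R$, with $K=\sqrt n$, $L=1$, all components of rank one, and $D\le2n^{3/2}$, that has the following property.*

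*Draw $N\le n^2/8$ entries uniformly. With probability at least $1-2ne^{-\sqrt n/24}$, some matrix $R'$ agrees with $R$ on these entries, while each component of $R'$ has rank at most one and strictly smaller nuclear norm than the corresponding component of $R$.*

Hence $R'$ has a strictly smaller OMIC objective than $R$ for all nonnegative weights that are not all zero. This holds even if the weights are chosen with knowledge of $R$ and of the sample. Nonconvex Schatten penalties fail for the same reason. Algorithm 1 recovers this $R$ from $O(n^{3/2}\log^6n)$ entries.

In a general basis the gap is wider.

**Proposition IV.2.** *For $n\ge2$, there are an orthonormal basis of $\mathbb R^{n\times n}$ and a rank-one matrix $M$ that satisfy the hypothesis of Corollary III.3(i) with $\nu=1$ and have the following property. If $N\le n^2/4$, then with probability at least $1-e^{-n/12}$, the matrix $M$ does not minimize the nuclear norm among those fitting the measurements.*

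## V. Conclusion

Under a lower bound on the second moment of the measurements, a bound on tangent-space leverage is enough for efficient and stable recovery. For incoherent OMIC models, the sample sizes of the components therefore add up, although the sum of nuclear norms does not achieve this. Two questions remain: whether the six logarithms in (8) can be reduced to one, and whether the semidefinite programs can be replaced by steps as cheap as those of [1].

## References

[1] A. Ledent, R. Alves and M. Kloft, "Orthogonal inductive matrix completion," *IEEE Trans. Neural Netw. Learn. Syst.*, 2021, arXiv:2004.01653.

[2] E. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, 2009.

[3] M. Xu, R. Jin and Z.-H. Zhou, "Speedup matrix completion with side information: Application to multi-label learning," *NeurIPS*, 2013.

[4] Y. Chen, "Incoherence-optimal matrix completion," *IEEE Trans. Inf. Theory*, 2015.

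[5] Y. Chen, S. Bhojanapalli, S. Sanghavi and R. Ward, "Completing any low-rank matrix, provably," *JMLR*, 2015.

[6] E. Hariri, "Optimal matrix completion," arXiv:2611.40571, 2026.

[7] H. Yan et al., "Achieving order-optimal matrix completion via nuclear norm minimization," arXiv:2612.05894, 2026.

[8] F. Krahmer and D. Stöger, "On the convex geometry of blind deconvolution and matrix completion," *Comm. Pure Appl. Math.*, 2021.

[9] Y. Yang and C. Ma, "Sample-efficient inductive matrix completion with noise and inexact side-information," arXiv:2605.17189, 2026.

[10] A. Agarwal, J. Choi and M. Yuan, "Flexible matrix estimation with side information," arXiv:2603.24833, 2026.

[11] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, 2011.

[12] E. Candès and Y. Plan, "A probabilistic and RIPless theory of compressed sensing," *IEEE Trans. Inf. Theory*, 2011.

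[13] C. Boyer, J. Bigot and P. Weiss, "Compressed sensing with structured sparsity and structured acquisition," *Appl. Comput. Harmon. Anal.*, 2019.

[14] B. Adcock, C. Boyer and S. Brugiapaglia, "On oracle-type local recovery guarantees in compressed sensing," *Inf. Inference*, 2021.

[15] M. Eigel, R. Schneider and P. Trunschke, "Convergence bounds for empirical nonlinear least-squares," *ESAIM: M2AN*, 2022.

[16] B. Adcock, J. M. Cardenas and N. Dexter, "A unified framework for learning with nonlinear model classes from arbitrary linear samples," *ICML*, 2024.

[17] R. Foygel, N. Srebro and R. Salakhutdinov, "Matrix reconstruction with the local max norm," *NeurIPS*, 2012.

[18] A. Ledent, R. Alves, Y. Lei and M. Kloft, "Fine-grained generalization analysis of inductive matrix completion," *NeurIPS*, 2021.

[19] K. Lee, R. S. Srinivasa, M. Junge and J. Romberg, "Approximately low-rank recovery from noisy and local measurements by convex program," *Inf. Inference*, 2023.

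[20] M. Fornasier, H. Rauhut and R. Ward, "Low-rank matrix recovery via iteratively reweighted least squares minimization," *SIAM J. Optim.*, 2011.

[21] J. Kelner, J. Li, A. Liu, A. Sidford and K. Tian, "Matrix completion in almost-verification time," *FOCS*, 2023.

[22] N. Srebro, K. Sridharan and A. Tewari, "Smoothness, low noise and fast rates," *NeurIPS*, 2010.

[23] R. Foygel and N. Srebro, "Concentration-based guarantees for low-rank matrix reconstruction," *COLT*, 2011.

[24] S. Kwapień and A. Pełczyński, "The main triangle projection in matrix spaces and its applications," *Studia Math.*, 1970.

[25] A. Cohen, M. Davenport and D. Leviatan, "On the stability and accuracy of least squares approximations," *Found. Comput. Math.*, 2013.

[26] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer, 1988.

[27] J. Tropp, "User-friendly tail bounds for sums of random matrices," *Found. Comput. Math.*, 2012.

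## Appendix A. Proof of Theorem III.1

We first bound a random series in terms of a weighted nuclear norm. We then show that (7) keeps the error small in that norm, apart from a tangent term. This gives a lower bound on the measurements that is valid in all rounds at once. The standard concentration results we use are stated in Appendix E.

### A. A bound for arbitrary measurements

For a sequence $\mathbf b=(b_1,\dots,b_N)$ of $p\times q$ matrices, define
$$S=\Big(\frac1N\sum_tb_tb_t^\top\Big)^{1/2},\qquad S'=\Big(\frac1N\sum_tb_t^\top b_t\Big)^{1/2},\qquad\|H\|_{\mathbf b}=\|SH\|_*+\|HS'\|_*.$$
Put $J=\lceil\log_2(p+q)\rceil$.

**Lemma A.1.** *Let $\varepsilon_1,\dots,\varepsilon_N$ be independent and 1-sub-Gaussian. For every fixed $\mathbf b$ there is a random variable $\Theta\ge0$ such that*
$$\Big|\frac1{\sqrt N}\sum_t\varepsilon_t\langle b_t,H\rangle\Big|\le\Theta\,\|H\|_{\mathbf b}\qquad\text{for all }H,$$
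*and $\mathbb P(\Theta>J\sqrt{2u})\le2(p+q)e^{-u}$ for $u>0$. In particular, $\mathbb E\Theta\le C\log^{3/2}(p+q)$.*

*Proof.* Choose orthonormal bases in which $S=\operatorname{diag}(s_\alpha)$ and $S'=\operatorname{diag}(s'_\beta)$. If $s_\alpha=0$, then row $\alpha$ of every $b_t$ vanishes, and similarly for columns. Deleting these rows and columns does not increase $\|H\|_{\mathbf b}$, so we may assume that $S$ and $S'$ are invertible.

Sort the row and column indices together, in nondecreasing order of their values $s_\alpha$ or $s'_\beta$. Label them in that order by lexicographically increasing binary strings of length $J$.

For a string $w$ of length $j<J$, let $E_w$ be the coordinate projection onto the rows whose labels begin with $w1$. Let $F_w$ be the coordinate projection onto the columns whose labels begin with $w0$. By the ordering, some $\theta_w>0$ satisfies $s_\alpha\ge\theta_w\ge s'_\beta$ for all these rows and columns. Set
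$$c_{t,j}=\sum_{|w|=j}S^{-1}E_wb_tF_w.$$

For fixed $j$, the $E_w$ are mutually orthogonal, and so are the $F_w$. Therefore
$$\frac1N\sum_tc_{t,j}c_{t,j}^\top=\sum_{|w|=j}S^{-1}E_w\Big(\frac1N\sum_tb_tF_wb_t^\top\Big)E_wS^{-1}\preceq\sum_{|w|=j}E_w\preceq I,$$
and
$$\frac1N\sum_tc_{t,j}^\top c_{t,j}=\sum_{|w|=j}F_w\Big(\frac1N\sum_tb_t^\top E_wS^{-2}b_t\Big)F_w\preceq\sum_{|w|=j}\theta_w^{-2}F_w(S')^2F_w\preceq I.$$

Let $c_t=\sum_{j<J}c_{t,j}$. Apply the triangle inequality to the horizontal and vertical concatenations of the $c_t$. This gives
$$\Big\|\frac1N\sum_tc_tc_t^\top\Big\|\le J^2,\qquad\Big\|\frac1N\sum_tc_t^\top c_t\Big\|\le J^2.$$

Two distinct labels have a unique longest common prefix. Hence $Sc_t$ keeps exactly those entries of $b_t$ whose row label comes after their column label. Exchanging rows and columns gives matrices $c'_t$, with the same variance bounds, such that $c'_tS'$ keeps the remaining entries. Thus
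$$b_t=Sc_t+c'_tS'.$$

With $G=N^{-1/2}\sum_t\varepsilon_tc_t$ and $G'=N^{-1/2}\sum_t\varepsilon_tc'_t$, we obtain
$$\frac1{\sqrt N}\sum_t\varepsilon_t\langle b_t,H\rangle=\langle G,SH\rangle+\langle G',HS'\rangle.$$
Take $\Theta=\max(\|G\|,\|G'\|)$. Trace duality gives the inequality, and Lemma E.2 gives the tail bound. ∎

### B. The constraint set

Define the seminorm
$$\|H\|_\diamond=\max_{\mathbf b\in\mathcal A^N}\|H\|_{\mathbf b},$$
and the class
$$\mathcal H=\Big\{H_1+H_2:\ H_1\in T,\ \|H_1\|_{\rm Fr}\le\tfrac32,\ \|H_2\|_\diamond\le10\sqrt\Lambda\Big\}.$$
This class depends on $M$, but not on the sample or the iterates. Write $\mathbf a=(a_1,\dots,a_N)$.

**Lemma A.2.** *Suppose that $\frac1N\sum_t\ell(a_t)\le2D$ and $\|Z-M\|_{\rm Fr}\le\rho/2$. Then $M\in\mathcal C(Z,\rho)$.*

*Moreover, take any $M'\in\mathcal C(Z,\rho)$ and set $H=M'-M$, $H_1=P_T(H)$ and $H_2=H-H_1$. Then*
$$\|H_1\|_{\rm Fr}\le\tfrac32\rho,\qquad\|H_2\|_\diamond\le10\sqrt\Lambda\,\rho,\qquad\|H_2\|_{\mathbf a}\le10\sqrt D\,\rho.$$
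*In particular, $H/\rho\in\mathcal H$.*

*Proof.* Since $\Pi a=\Pi P_T(a)$, we have
$$\langle\Pi,aa^\top\rangle=\|\Pi a\|_{\rm Fr}^2\le\ell(a).$$
So $\Pi$ is left admissible. With $\Delta=M-Z$,
$$\begin{pmatrix}\Pi&M\\M^\top&M^\top M\end{pmatrix}=\begin{pmatrix}\Pi\\M^\top\end{pmatrix}\begin{pmatrix}\Pi&M\end{pmatrix}\succeq0,\qquad M^\top M\preceq2Z^\top Z+2\Delta^\top\Delta.$$
The first constraint in (7) therefore holds for $M$ with $P=\Pi$ and $W=2\Delta^\top\Delta$, whose trace is at most $\rho^2/2$. The second follows by transposition.

Now let $M'\in\mathcal C(Z,\rho)$. The triangle inequality gives $\|H_1\|_{\rm Fr}\le\|H\|_{\rm Fr}\le3\rho/2$. Writing the first matrix in (7) as a Gram matrix gives
$$M'=A_1A_2^\top,\qquad A_1A_1^\top=P,\qquad A_2A_2^\top=2Z^\top Z+W.$$
Because $M(I-\Pi')=0$, the factor $A_2$ is small outside the true row space:
$$\|(I-\Pi')A_2\|_{\rm Fr}^2\le2\|(Z-M)(I-\Pi')\|_{\rm Fr}^2+\operatorname{Tr}W\le\tfrac32\rho^2.$$
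For the same reason,
$$H_2=(I-\Pi)H(I-\Pi')=A_1A_2^\top(I-\Pi')-\Pi H(I-\Pi').$$

The nuclear norm of a product is at most the product of the Frobenius norms. Hence, for any $\mathbf b\in\mathcal A^N$,
$$\|SH_2\|_*\le\sqrt{3/2}\,\rho\,\|SA_1\|_{\rm Fr}+\tfrac32\rho\,\|S\Pi\|_{\rm Fr}.$$
Here
$$\|SA_1\|_{\rm Fr}^2=\frac1N\sum_t\langle P,b_tb_t^\top\rangle\le2\Lambda,\qquad\|S\Pi\|_{\rm Fr}^2\le\frac1N\sum_t\ell(b_t)\le\Lambda.$$
Thus $\|SH_2\|_*\le5\sqrt\Lambda\rho$. For $\mathbf b=\mathbf a$, the two squared norms are at most $3D$ and $2D$, which gives $\|SH_2\|_*\le5\sqrt D\rho$. The second constraint in (7) yields the same bounds for $\|H_2S'\|_*$. ∎

### C. A lower bound on the measurements

Write $\|H\|_N^2=\frac1N\sum_t\langle a_t,H\rangle^2$.

**Lemma A.3.** *As a class of functions on $\mathcal A$, the class $\mathcal H$ has worst-case Rademacher complexity at most $C\sqrt{\Lambda\log^3(p+q)/N}$. Under (3) and (8), with probability at least $1-\delta/2$,*
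$$\|H\|_{\rm Fr}^2\le2\|H\|_N^2+\tfrac1{64}\qquad\text{for all }H\in\mathcal H\cap\mathcal V. \tag{10}$$

*Proof.* Fix $\mathbf b\in\mathcal A^N$, and let $\varepsilon_t$ be independent random signs. The terms $H_1$ contribute at most
$$\frac3{2N}\,\mathbb E\Big\|\sum_t\varepsilon_tP_T(b_t)\Big\|_{\rm Fr}\le\frac32\sqrt{\Lambda/N}$$
to the Rademacher complexity. By Lemma A.1, the terms $H_2$ contribute at most $10\sqrt{\Lambda/N}\,\mathbb E\Theta$. This proves the first claim.

For $b\in\mathcal A$, the constant sequence $(b,\dots,b)$ shows that
$$|\langle b,H_2\rangle|\le\|b^\top H_2\|_*=\|(bb^\top)^{1/2}H_2\|_*\le\|H_2\|_\diamond.$$
Also $|\langle b,H_1\rangle|\le\frac32\sqrt\Lambda$. All functions in $\mathcal H$ are therefore bounded by $12\sqrt\Lambda$.

Lemma E.3 now gives, uniformly over $\mathcal H$,
$$\mathbb E\langle a,H\rangle^2\le2\|H\|_N^2+\frac{C\Lambda}N\big(\log^3(2N)\log^3(p+q)+\log(2/\delta)\big).$$
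The last term is at most $1/64$ if the constant in (8) is large enough. Applying (3) finishes the proof. ∎

### D. Convergence

*Proof of Theorem III.1.* By Lemma E.1, the bound $\frac1N\sum_t\ell(a_t)\le2D$ fails with probability at most $e^{-ND/(3\Lambda)}\le\delta/4$.

Condition on measurements that satisfy this bound, and put $u=\log(8(p+q)^2/\delta)$. Apply Lemma E.2 to the matrices $P_T(a_t)$, regarded as column vectors, and apply Lemma A.1 to $\mathbf a$. Outside an event of probability $\delta/4$,
$$\Big\|\frac1N\sum_t\xi_tP_T(a_t)\Big\|_{\rm Fr}\le2\sigma\sqrt{\frac{Du}N},\qquad
\Big|\frac1N\sum_t\xi_t\langle a_t,H\rangle\Big|\le\sigma J\sqrt{\frac{2u}N}\,\|H\|_{\mathbf a}\quad\text{for all }H. \tag{11}$$
These bounds and (10) hold together with probability at least $1-\delta$. The rest of the argument is deterministic.

Set
$$\eta=18\sigma J\sqrt{Du/N},\qquad\rho_*=512(\eta+\zeta).$$
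We claim that
$$\|Z_s-M\|_{\rm Fr}\le\rho_s/2\ \text{ and }\ \rho_s\ge\rho_*\quad\Longrightarrow\quad\|Z_{s+1}-M\|_{\rm Fr}\le\rho_{s+1}/2. \tag{12}$$

Write $\rho=\rho_s$ and $H=Z_{s+1}-M$. Lemma A.2 and (11) give
$$\frac1N\sum_t\xi_t\langle a_t,H\rangle\le(3+10\sqrt2J)\,\sigma\rho\sqrt{Du/N}\le\eta\rho.$$
By Lemma A.2, $M$ is feasible. Comparing the losses of $Z_{s+1}$ and $M$ therefore yields
$$\|H\|_N^2\le2\eta\rho+2\zeta\|H\|_N+\rho^2/256.$$
Since $2\zeta\|H\|_N\le\frac12\|H\|_N^2+2\zeta^2$, it follows that
$$\|H\|_N^2\le4\eta\rho+4\zeta^2+\rho^2/128.$$
Finally $H/\rho\in\mathcal H\cap\mathcal V$, so (10) and $\rho\ge\rho_*$ imply
$$\|H\|_{\rm Fr}^2\le8\eta\rho+8\zeta^2+\rho^2/32\le\rho^2/16.$$
This proves (12).

Initially $\|Z_0-M\|_{\rm Fr}\le B=\rho_0/2$. Let $s_*$ be the first index with $\rho_{s_*}<\rho_*$, or infinity if there is none. For $s\le s_*$, induction gives $\|Z_s-M\|_{\rm Fr}\le2^{-s}B$.

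Every step satisfies $\|Z_{j+1}-Z_j\|_{\rm Fr}\le\rho_j$. So for $s>s_*$,
$$\|Z_s-M\|_{\rm Fr}\le\rho_{s_*}/2+\sum_{j\ge s_*}\rho_j\le\tfrac52\rho_*.$$
Both cases give (9). ∎

## Appendix B. Complexity analysis

The proof used two properties of a round.

- The iterate always moves by at most $\rho_s$.
- Under the hypotheses of Lemma A.2, the new iterate is feasible and nearly optimal.

The feasible set in the variables $(M',P,P',W,W')$ is bounded. It is described by $O(1)$ semidefinite constraints and $2|\mathcal A|+O(1)$ linear inequalities.

Under the hypotheses of Lemma A.2, it also contains a ball of known radius. Put
$$\epsilon=\frac{\min(1,\rho^2)}{8\,(p+q+\max_{a\in\mathcal A}\|a\|_{\rm Fr}^2)}.$$
Take the feasible point constructed in that lemma and add $\epsilon I$ to each of $P,P',W,W'$. Both matrices in (7) are now at least $\epsilon I$. The original point had slack at least $1$ in the upper bounds defining admissibility, $\rho^2/2$ in the trace constraints, and $\rho/2$ in the distance constraint. Hence every perturbation of the new point by norm at most $\epsilon/4$, with $M'$ kept in $\mathcal V$, is feasible.

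The ellipsoid method [26] therefore finds a feasible point of the required accuracy in time polynomial in the input size and $s$. If it finds no feasible point within its time bound, we keep $Z_s$. This implementation has both properties above.

## Appendix C. Proofs of the corollaries

*Proof of Corollary III.2.* Part (i) follows from Theorem III.1, the bound (5), and $p+q\le2mn$.

For (ii), the matrices $\Phi(e_ie_j^\top)$ form an orthonormal basis of $\mathcal V$. The rescaled measurements are $\Phi(e_ie_j^\top)/\sqrt{\pi_{ij}}$, so the lower bounds on the sampling probabilities give (3). Their leverages are $\ell(a_{ij})/(mn\pi_{ij})$, and Theorem III.1 applies. ∎

*Proof of Corollary III.3.* Part (i) is Theorem III.1 in the setting of Section II-C.

For (ii), the errors are diagonal, so $H_1=\Pi H_1\Pi$ in Lemma A.2. For every $\mathbf b\in\mathcal A^N$,
$$\|H_1\|_{\mathbf b}\le(\|S\Pi\|_{\rm Fr}+\|\Pi S'\|_{\rm Fr})\,\|H_1\|_{\rm Fr}\le3\sqrt\Lambda\,\rho.$$
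We may therefore replace $\mathcal H$ by $\{H:\|H\|_\diamond\le13\sqrt\Lambda\}$. Lemma A.3 holds for this class with the same proof, and the class does not depend on $x$. The other events in Appendix A are automatic when $D=\Lambda$ and $\sigma=0$. ∎

*Proof of Corollary III.4.* When $D=\Lambda$, the empirical admissibility constraints are redundant, so $\mathcal C(0,2B)$ does not depend on the sample. By Lemma A.2, it contains $M$ and is contained in $M+2B\mathcal H$.

Symmetrization and the contraction principle bound the expected excess risk by $CB$ times the Rademacher complexity of $\mathcal H$. The first claim of Lemma A.3 finishes the proof. Neither that claim nor Lemma A.2 uses (3). ∎

## Appendix D. Proofs of the lower bounds

*Proof of Theorem IV.1.* Let $K=\sqrt n$, and let $\mathbb G$ be the binary vector space with $K$ elements. Write $h_u(\alpha)=(-1)^{u\cdot\alpha}$. Index the rows by $(\alpha,\beta)\in\mathbb G^2$, and use the orthonormal basis
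$$\chi_{u,v}(\alpha,\beta)=h_u(\alpha)h_v(\beta)/K.$$
Let $X^{(0)}$ have the single column $\chi_{0,0}$. For $u\ne0$, let $X^{(u)}$ have the column $\chi_{0,u}$ and all columns $\chi_{u,v}$ with $v\in\mathbb G$. These matrices partition the basis. Take $Y^{(1)}=I$.

Let $R$ equal one on the rows with $\beta=0$ and zero elsewhere. Then
$$R=\sum_{u\in\mathbb G}\chi_{0,u}\mathbf 1^\top.$$
Each component has rank one and singular value $\sqrt n$. All entries of the vectors $\chi_{u,v}$ have the same modulus, so the model is 1-incoherent. Also $D=n+K(n-1)\le2n^{3/2}$.

In any column, the expected number of draws in the rows with $\beta=0$ is at most $K/8$. By Lemma E.1, with probability at least $1-ne^{-K/24}$, every column has at most $K/4$ distinct observed entries in these rows.

Condition on the numbers of such entries. The observed sets are then independent and uniform. Enlarge them at random to obtain independent uniform subsets $O_j\subset\mathbb G$ of size $K/4$, and define
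$$R'_{(\alpha,\beta),j}=\begin{cases}1&\beta=0,\ \alpha\in O_j,\\-1/3&\beta=0,\ \alpha\notin O_j,\\0&\beta\ne0.\end{cases}$$
This matrix agrees with $R$ on the sample. Each of its columns has sum zero and squared norm $K/3$.

For $u\ne0$, the vector
$$g_u(\alpha,\beta)=K^{-1/2}h_u(\alpha)\mathbf 1_{\beta=0}=K^{-1/2}\sum_v\chi_{u,v}(\alpha,\beta)$$
lies in the span of $X^{(u)}$. These vectors are an orthonormal basis of the zero-sum vectors supported on $\beta=0$. Thus
$$R'=\sum_{u\ne0}g_uw_u^\top$$
for some $w_u\in\mathbb R^n$. Component $0$ of $R'$ vanishes. Component $u\ne0$ has rank at most one and nuclear norm $\|w_u\|$.

For each $j$, we have $\sum_{u\ne0}w_u(j)^2=K/3$. Each nontrivial character takes both signs equally often, so the terms of this sum are identically distributed. Therefore
$$\mathbb E\,w_u(j)^2=\frac K{3(K-1)}\le\frac12.$$
For fixed $u$, these terms are independent over $j$ and lie in $[0,K/3]$. Lemma E.1 gives $\mathbb P(\|w_u\|^2\ge n)\le e^{-K/2}$. A union bound over $u$ completes the proof. ∎

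*Proof of Proposition IV.2.* Let $M=e_1e_1^\top$. Let $\mathcal E$ be the $n$-dimensional span of $M$ and $e_2e_2^\top,\dots,e_2e_n^\top$. Choose an orthonormal basis $w_1,\dots,w_n$ of $\mathcal E$ with $\langle w_i,M\rangle=n^{-1/2}$ for all $i$. Then $\|P_T(w_i)\|_{\rm Fr}^2=1/n$.

The projection $P_T$ preserves $\mathcal E^\perp$, which has dimension $n^2-n$, and has trace $2n-2$ there. Every symmetric operator has constant diagonal in some orthonormal basis. So $\mathcal E^\perp$ has an orthonormal basis whose elements all satisfy $\|P_T(w)\|_{\rm Fr}^2=2/n$. Together these bases give $\nu=1$.

By Lemma E.1, with probability at least $1-e^{-n/12}$, the number $k$ of observed elements among $w_1,\dots,w_n$ is less than $n/2$. Define $M'\in\mathcal E$ to have coefficient $n^{-1/2}$ on these elements and $-kn^{-1/2}/(n-k)$ on the others.

Then $M'$ fits all measurements and is orthogonal to $M$. It is therefore supported on the second row, and
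$$\|M'\|_*=\|M'\|_{\rm Fr}=\sqrt{k/(n-k)}<1=\|M\|_*.$$
∎

## Appendix E. Miscellaneous lemmas

**Lemma E.1 (Chernoff).** *If a sum of independent variables in $[0,b]$ has mean at most $v$, then it is at least $2v$ with probability at most $e^{-v/(3b)}$.*

**Lemma E.2 ([27]).** *Let $c_t$ be fixed $p\times q$ matrices with $\|\sum_tc_tc_t^\top\|\le v$ and $\|\sum_tc_t^\top c_t\|\le v$. If the $\varepsilon_t$ are independent and 1-sub-Gaussian, then for $u>0$,*
$$\mathbb P\Big(\Big\|\sum_t\varepsilon_tc_t\Big\|>\sqrt{2vu}\Big)\le(p+q)e^{-u}.$$

This is usually stated for Gaussian or Rademacher coefficients. Its proof uses only the bound $\mathbb Ee^{\varepsilon_tA}\preceq e^{A^2/2}$ for symmetric $A$, which follows from the scalar bound by diagonalizing $A$.

**Lemma E.3 ([22, Theorem 1], for the squared loss).** *Let $\mathcal F$ be a class of real functions on $\mathcal A$, bounded in absolute value by $b$. Define its worst-case Rademacher complexity by*
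$$\mathfrak R_N=\max_{b_1,\dots,b_N\in\mathcal A}\mathbb E_\varepsilon\sup_{f\in\mathcal F}\Big|\frac1N\sum_t\varepsilon_tf(b_t)\Big|,$$
*where the $\varepsilon_t$ are independent random signs. For i.i.d. draws $a_1,\dots,a_N$, with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathbb Ef(a)^2\le\frac2N\sum_tf(a_t)^2+C\Big(\log^3(2N)\,\mathfrak R_N^2+\frac{b^2\log(1/\delta)}N\Big).$$
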